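# Independent Gradient Learners in Contests and Rank-Based Auctions: Last-Iterate Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods find Bayes–Nash equilibria of many auctions in experiments. For all-pay auctions, multi-winner auctions and price competition with private costs, the known convergence theorems concern symmetric play, in which all bidders hold the same strategy at all times.

We study bidders with i.i.d. values who start from arbitrary, different strategies and learn from observed bids without knowing the prior. First, we show that projected gradient ascent on bid thresholds converges in every all-pay contest, for any number of players and any prizes. Almost surely, the last iterate approaches the equilibrium up to an error polynomial in the bid increment. Next, we show that adding a quadratic penalty extends this guarantee to pay-as-bid and generalized first-price auctions, risk-averse bidders, and Bertrand competition with elastic demand. Both proofs start by showing that independent learners synchronize.

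## 1 Introduction

We ask whether bidders who learn independently by gradient ascent reach the Bayes–Nash equilibrium of an auction. Experiments suggest that they do in a wide range of formats [4]. The usual explanations, monotonicity and the Minty condition, already fail for the first-price auction [7].

For all-pay and multi-winner auctions, previous theorems treat *symmetric play*, where one strategy is updated against copies of itself [2, 5]. Bidders who start from different strategies, or receive different feedback, are not covered. Convergence on the set of symmetric profiles does not imply that this set is attracting. We prove convergence from every initial profile.

A *rank-based auction* has $n\ge2$ players, whose values are drawn independently from a distribution $F$ on $[0,1]$. It has prize weights $1\ge w_1\ge\dots\ge w_n\ge0$ with $w_1>w_n$. Players are ranked by their bids, and ties are broken uniformly. A player with value $v$, bid $b$ and rank $k$ receives
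$$w_k\,u(v,b)-c(b).$$
The case $u=v$, $c=b$ is the *all-pay contest* [17]. The auction is repeated with fresh values, and the learners bid multiples of $h=1/m$. We measure the $L^1$ distance from their current bid functions to the equilibrium $\beta^*$ of the auction with continuous bids.

### 1.1 Our contributions

The learners run the prior-free threshold gradient ascent of Kumar, Schneider and Sivan [15], written for the payoff above. Table 1 summarizes the results.

| Format | Closest earlier result (symmetric play) | This paper (independent learners) |
|---|---|---|
| All-pay, one prize | deterministic self-play [2] | Theorem 1, no penalty |
| All-pay, any prizes | none known to us | Theorem 1, no penalty |
| Unit-demand pay-as-bid, generalized first-price | last iterate [5] | Theorem 2, with penalty |
| Bertrand, elastic demand | numerical certificates [6] | Theorem 2, with penalty |
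| Risk-averse bidders | none known to us | Theorem 2, with penalty |

*Table 1: Convergence to Bayes–Nash equilibrium with i.i.d. private values.*

**All-pay contests.** The unmodified algorithm almost surely has limiting error $O(h^\alpha)$, where $\alpha>0$ depends only on $n$. The prior may have any positive Lipschitz density, and the prizes need no convexity. To our knowledge, this is the first last-iterate guarantee for independent learners in all-pay auctions with private values and three or more bidders.

**General rank-based auctions.** Suppose that each learner also pays a quadratic penalty for pooling many values on one bid. Then the limiting error is $O(h^{1/(8n)})$ for a class of supermodular payoffs that includes every row of Table 1. The penalty is only $O(h)$ for a strategy that spreads its bids evenly.

Both results assume a common step-size sequence. They are asymptotic for the stochastic iterates, and they give polynomial time bounds for the mean dynamics.

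### 1.2 Related work

**Learning in auctions.** Ahunbay and Bichler [2] prove that the all-pay auction has a unique coarse correlated equilibrium among those supported on symmetric, differentiable, increasing strategies. Bichler, Hierhager and Höhener [5] prove global last-iterate convergence of symmetric gradient play in Möbius pricing games. These include pay-as-bid and generalized first-price auctions, and Bertrand competition with inelastic demand. We work with thresholds on a grid and do not claim that our theorems contain theirs. Bichler and Höhener [6] compute Lyapunov certificates for symmetric learning under polynomial demand. For single-item first-price auctions, see [8] for private values and [3, 11] for fixed values.

**Techniques.** Chawla and Hartline [9] rule out asymmetric equilibria of rank-based auctions by comparing two bidders between crossings of their strategies. Our synchronization lemmas are dynamic versions of that comparison, in the form of the $L^1$ contraction for conservation laws [14]. The penalty acts as the numerical viscosity of a monotone difference scheme [10]. Without it, ties create errors at the crossings, which we remove with a staggered potential (Lemma 3).

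Gradient ascent is known to control deviations that depend on the current iterate [1, 19]. Dürr, Thang, Srivastav and Tible [12] test the projection step against the vector $(\mathbf x\vee\mathbf y)-\mathbf x$ in submodular maximization, and the same vector appears in Lemma 6. The ODE method [16] and monotone iteration from extreme points [18] are classical.

## 2 Preliminaries and Notations

We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum, and $a^\pm=\max\{\pm a,0\}$. For some $L\ge1$ we assume the following.

- **(A1)** $F$ has an $L$-Lipschitz density on $[0,1]$ with values in $[1/L,L]$.
- **(A2)** $u$ and $c$ are $C^1$, and they and their first derivatives are bounded by $L$ in absolute value. Also $u_v\ge1/L$, and $u_v$ is nondecreasing in $b$.
- **(A3)** $c(0)=0$ and $0\le u(b,b)\le c(b)$. Thus overbidding never gives a positive payoff.
- **(A4)** There is a strictly increasing $\beta^*:[0,1]\to[0,1]$ such that, for every $v$, the bid $\beta^*(v)$ is optimal in $[0,1]$ against opponents who use $\beta^*$.

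Besides all-pay contests, (A2) and (A3) cover the following models, all with $c=0$:

- pay-as-bid and generalized first-price auctions, with $u=v-b$;
- risk-averse bidders, with $w_k\in\{0,1\}$ and $u=u_0(v-b)$, where $u_0$ is concave and $C^1$, $u_0(0)=0$ and $u_0'>0$;
- Bertrand competition with cost $1-v$ and price $1-b$, with $u=(v-b)\,\mathrm{Dem}(1-b)$ for a positive, nonincreasing $C^1$ demand.

For the equilibria in (A4), see [13, 17, 20].

The letter $C$ denotes constants that depend only on $n$, $L$ and the prizes. We assume that $h$ is small in terms of these, since otherwise the theorems are trivial.

**Strategies.** Let $b_j=jh$ and
$$\mathcal K=\{\mathbf x\in\mathbb R^{m-1}: x_1\le\dots\le x_{m-1}\le1,\ x_j\ge b_j\},\qquad x_0=0,\quad x_m=1 .$$
The strategy $\beta_{\mathbf x}$ bids $b_j$ on values in $(x_j,x_{j+1}]$. The set $\mathcal K$ is closed under $\vee$ and $\wedge$.

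Given a profile $(\mathbf x_1,\dots,\mathbf x_n)$, let $W_{ij}$ be the expected prize weight of player $i$ when she bids $b_j$, for $0\le j<m$. Put $\pi_{ij}(v)=u(v,b_j)W_{ij}-c(b_j)$. For a penalty coefficient $\nu\ge0$, define
$$g_{ij}=\pi_{i,j-1}(x_{ij})-\pi_{ij}(x_{ij})+\nu\,(x_{i,j+1}-2x_{ij}+x_{i,j-1}).\tag{1}$$
This is the gradient in $\mathbf x_i$ of $\sum_j\int_{x_{ij}}^{x_{i,j+1}}\pi_{ij}(v)\,dv-\frac\nu2\sum_j(x_{i,j+1}-x_{ij})^2$.

> **Algorithm 1: Threshold Gradient Ascent (player $i$)**
>
> Start from any $\mathbf x_i^1\in\mathcal K$. For $t=1,2,\dots$:
> 1. Bid according to $\beta_{\mathbf x_i^t}$ and observe the other bids.
> 2. Compute $\hat{\mathbf g}_i^t$ from (1), replacing $W_{ij}$ by the weight that $b_j$ would have earned in this round, averaged over tie-breaking.
> 3. Set $\mathbf x_i^{t+1}=\mathrm{Proj}_{\mathcal K}(\mathbf x_i^t+\eta_t\hat{\mathbf g}_i^t)$.

The step sizes are positive, with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. The *mean dynamics*, in continuous time $\tau$, are
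$$\dot{\mathbf x}_i\in\mathbf g_i-\mathcal N(\mathbf x_i),\tag{2}$$
where $\mathcal N$ is the normal cone of $\mathcal K$. Solutions are Lipschitz, and statements about derivatives hold for almost every $\tau$. At almost every time, a maximum of finitely many Lipschitz functions has the same derivative as each function that attains it.

The next lemma is standard. Its proof is in the appendix.

**Lemma 1.** *Suppose that every solution of (2) lies in a closed set $\mathcal B$ at time $T$. Then almost surely every limit point of the iterates lies in $\mathcal B$.*

Call $\boldsymbol\psi\in\mathbb R^{m-1}$ *admissible at* $\mathbf x$ if $\mathbf x-s\boldsymbol\psi\in\mathcal K$ for small $s>0$. With the convention $\psi_m=0$, this means that for $1\le j<m$,
$$x_j=x_{j+1}\ \Rightarrow\ \psi_{j+1}\le\psi_j,\qquad\qquad x_j=b_j\ \Rightarrow\ \psi_j\le0 .$$

**Lemma 2.** *If $\dot{\mathbf x}\in\mathbf g-\mathcal N(\mathbf x)$ and $\boldsymbol\psi$ is admissible at $\mathbf x$, then $\langle\boldsymbol\psi,\dot{\mathbf x}\rangle\le\langle\boldsymbol\psi,\mathbf g\rangle$.*

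*Proof.* Every normal vector has nonpositive inner product with the feasible direction $-\boldsymbol\psi$. ∎

### Properties of rank-based allocation

For $\mathbf q\in[0,1]^n$, mark each player $k$ independently with probability $q_k$. Let $P(\mathbf q)$ be the expected total weight of the $S$ lowest ranks, where $S$ is the number of marked players. Then $P$ is a symmetric multilinear polynomial.

The partial derivative $P_i$ is the expected weight of player $i$ when exactly the marked opponents rank below her. It is nondecreasing in each variable. By symmetry,
$$P_2(\mathbf q)-P_1(\mathbf q)=(q_1-q_2)P_{12}(\mathbf q),\qquad 0\le P_{12}\le1.\tag{3}$$

Let $G_{ij}=F(x_{ij})$ and $\mathbf G_j=(G_{1j},\dots,G_{nj})$. Breaking ties by independent uniform scores gives
$$W_{ij}=\int_0^1P_i\big((1-\sigma)\mathbf G_j+\sigma\mathbf G_{j+1}\big)\,d\sigma,\qquad P_i(\mathbf G_j)\le W_{ij}\le P_i(\mathbf G_{j+1}).\tag{4}$$

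Finally, put $\Lambda(q)=P_1(q,\dots,q)$ and $H=\Lambda\circ F$. Then $H(0)=w_n$, $H(1)=w_1$ and $P(q\mathbf 1)=n\int_0^q\Lambda$. The derivative $\Lambda'$ is a nonzero, nonnegative combination of the polynomials $q^k(1-q)^{n-2-k}$. Hence $\Lambda'(q)/(1-q)^{n-2}$ is nondecreasing, and
$$\Lambda'(q)\ge\min\{q,1-q\}^{n-2}/C,\qquad H(v+s)-H(v)\ge s^{n-1}/C.\tag{5}$$

## 3 Gradient Ascent in All-Pay Contests

In this section $u=v$, $c=b$ and $\nu=0$. Thus
$$g_{ij}=h-x_{ij}(W_{ij}-W_{i,j-1}),\qquad \beta^*(v)=\int_0^v y\,dH(y)\le v .$$
Fix a solution of (2). We first show that the players synchronize. We then show that they stop bidding below equilibrium, and finally that they stop bidding above it.

**Lemma 3.** *For $\tau\ge2m\ln m$ and any two players $i,k$, we have $h\sum_j|x_{ij}-x_{kj}|\le Ch^{1/5}$.*

*Proof.* It suffices to bound $h\sum_j(x_{1j}-x_{2j})^+$. Let $\epsilon=h^{1/5}$, and for $1\le j\le m$ put
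$$a_j=\ln x_{1j},\qquad a'_j=\ln(x_{2j}+\epsilon),\qquad D_j=a_j-a'_j .$$
Both $(a_j)$ and $(a'_j)$ are nondecreasing, with values in $[-\ln m,\ln2]$.

*The potential.* Give an integer interval $[l,r]\subseteq[1,m]$ the score
$$\sum_{j=l}^rD_j+a'_l+a'_r-3 .$$
For $l<r$ this equals $\sum_{j=l}^ra_j-\sum_{j=l+1}^{r-1}a'_j-3$. So the sum for player 1 extends one step further on each side. Let $V$ be the largest total score of a family of disjoint intervals, possibly empty.

Among the optimal families, choose one with the smallest sum of endpoints. Let it have $M$ intervals, with union $A$. Then $V\le\sum_{j\in A}D_j-M$.

For a lower bound on $V$, cut $[1,m]$ into $O(\sqrt m)$ blocks of length $O(\sqrt m)$, and select the blocks on which $D>0$ throughout. On any other block, $D^+$ is at most the variation of $D$ on that block. The total variation of $D$ is $O(\ln m)$. Therefore
$$V\ge\sum_jD_j^+-C\sqrt m\ln m,\qquad\text{and so}\qquad M+\sum_{j\in A}D_j^-\le C\sqrt m\ln m.\tag{6}$$

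*The endpoints.* The chosen family has no singleton, since singletons have negative score. It has no two adjacent intervals, since merging them raises the score. We may therefore move any endpoint by one step within $[1,m]$. A move to the right cannot raise the score, and a move to the left strictly lowers it. For each interval $[l,r]$ this gives
$$a_l\ge a'_{l+1},\qquad a_{l-1}<a'_l\ \ (\text{if }l>1),\qquad a_r>a'_{r-1},\qquad a_{r+1}\le a'_r\ \ (\text{if }r<m).\tag{7}$$

We claim that $x_{1j}>b_j$ for all $j\in A$. Suppose that $x_{1j}=b_j$ with $j\in[l,r]$. By (7), $b_j\ge x_{1l}\ge b_l+\epsilon$. So $[l,r]$ contains every $k$ with $b_j-\epsilon/2\le b_k\le b_j$. For these $k$ we have $x_{1k}\le b_j\le x_{2k}+\epsilon/2$, and hence $D_k\le-\epsilon/4$. Thus $\sum_{k\in A}D_k^-\ge\epsilon^2m/8=m^{3/5}/8$, contradicting (6).

In particular $m\notin A$. Now (7) yields
$$x_{1,l-1}<x_{1l},\qquad x_{2,r-1}<x_{2r},\qquad x_{1l}\ge x_{2l}+\epsilon,\qquad x_{1r}\le x_{2r}+\epsilon.\tag{8}$$

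*The derivative.* Let $A^\circ$ be $A$ with the endpoints of its intervals removed. By (8) and the claim, the vector $\mathbf 1[j\in A]/x_{1j}$ is admissible at $\mathbf x_1$. Likewise, $-\mathbf 1[j\in A^\circ]/(x_{2j}+\epsilon)$ is admissible at $\mathbf x_2$. Since $W_{2j}\ge W_{2,j-1}$, Lemma 2 gives
$$\dot V\le h\sum_{j\in A}\big(e^{-a_j}-e^{-a'_j}\big)+\frac{2Mh}{\epsilon}+\sum_{[l,r]}\Big[(W_{2,r-1}-W_{2l})-(W_{1r}-W_{1,l-1})\Big].$$

By (4), each bracket is at most $(P_2-P_1)(\mathbf G_r)-(P_2-P_1)(\mathbf G_l)$. This step is the reason for staggering the two sums. Extend $F$ by $1$ beyond $1$, and set
$$R_j=P_{12}(\mathbf G_j)\big(F(x_{2j}+\epsilon)-F(x_{2j})\big).$$
By (3) and (8), the bracket is at most $R_r-R_l$.

By (A1), the function $y\mapsto F(y+\epsilon)-F(y)$ has supremum and total variation at most $2L\epsilon$ on $[0,1]$. The sequence $P_{12}(\mathbf G_j)$ has total variation at most $C$, because $\mathbf G_j$ is monotone. So $(R_j)$ has total variation at most $C\epsilon$, and the brackets sum to at most $C\epsilon$.

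On $A$, both $x_{1j}$ and $x_{2j}+\epsilon$ lie in $[\epsilon,2]$. Hence $e^{-a_j}-e^{-a'_j}\le-D_j^+/2+D_j^-/\epsilon$. With (6),
$$\dot V\le-\frac h2V+\frac{C\sqrt h\ln m}{\epsilon}+C\epsilon\le-\frac h2V+C\epsilon .$$
Initially $V\le m\ln m$, so $hV\le C\epsilon$ for $\tau\ge2m\ln m$. The lemma follows from (6) and $(x_{1j}-x_{2j})^+\le\epsilon+D_j^+$. ∎

Let $\phi$ be the inverse of $\beta^*$, extended by $1$ on $[\beta^*(1),1]$. Put $Q=F\circ\phi$, $\phi_j=\phi(b_j)\ge b_j$ and $q_j=Q(b_j)$.

Where $Q\in[\rho,1-\rho]$, (5) gives $Q'=1/(\phi\,\Lambda'(Q))\le C\rho^{1-n}$. The rest of $[0,1]$ has $dQ$-mass at most $2\rho$. Optimizing over $\rho$, every measurable $s:[0,1]\to[0,1]$ satisfies
$$\int s\,dQ\le C\Big(\int s\,db\Big)^{1/n}.\tag{9}$$
In particular, $Q$ and $\phi$ are Hölder continuous with exponent $1/n$. Set
$$\alpha=\frac1{10n(n^2+n+3)},\qquad\kappa=h^{2\alpha}.$$

**Lemma 4.** *For $\tau\ge3m\ln m$, we have $x_{ij}\le\phi_j+\kappa$ for all $i$ and $j$.*

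*Proof.* Let $\omega(q)=(1-q)^{n^2}$ and $\zeta(a,q)=\omega(q)(a-q)^+$. Write $\zeta_{ij}=\zeta(G_{ij},q_j)$, so that $\zeta_{i0}=\zeta_{im}=0$. Define
$$\Psi=\sum_i\sum_{j=1}^{m-1}\int_0^{x_{ij}}\frac{\zeta(F(y),q_j)}{y}\,dy\ \le\ nmL .$$
The vector $(\zeta_{ij}/x_{ij})_j$ is admissible at $\mathbf x_i$, because $\zeta$ is nonincreasing in $q$ and $\phi_j\ge b_j$. Each summand of $\Psi$ is at most $\zeta_{ij}(1/\phi_j-1/x_{ij})$. Lemma 2 and summation by parts therefore give
$$\dot\Psi\le-h\Psi+S_1+S_2,\tag{10}$$
where
$$S_1=\sum_i\sum_{j=1}^{m-1}\frac{h\,\zeta_{ij}}{\phi_j},\qquad S_2=\sum_i\sum_{j=0}^{m-1}W_{ij}(\zeta_{i,j+1}-\zeta_{ij}).$$

*Step 1: ties.* Let $\Theta(\mathbf G,q)=P(\mathbf G\vee q\mathbf 1)-P(q\mathbf 1)$. Fix $q$, and let $\mathbf G(\sigma)$ be the segment in (4). Both $P_i(\mathbf G(\sigma))$ and $\frac{d}{d\sigma}(G_i(\sigma)-q)^+$ are nondecreasing in $\sigma$. Also $P_i(\mathbf G)\le P_i(\mathbf G\vee q\mathbf 1)$. Chebyshev's integral inequality gives
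$$\sum_iW_{ij}\big[(G_{i,j+1}-q)^+-(G_{ij}-q)^+\big]\le\Theta(\mathbf G_{j+1},q)-\Theta(\mathbf G_j,q).\tag{11}$$

Split $\zeta_{i,j+1}-\zeta_{ij}$ into $\zeta_{i,j+1}-\zeta(G_{ij},q_{j+1})$ and $\zeta(G_{ij},q_{j+1})-\zeta_{ij}$. To the first part apply (11) with $q=q_{j+1}$. The second part is nonpositive, so there we may replace $W_{ij}$ by $P_i(\mathbf G_j)$. Since $\omega\Theta$ vanishes at $(\mathbf G_0,q_0)$ and $(\mathbf G_m,q_m)$, rearranging the sum yields
$$S_2\le\sum_{j=0}^{m-1}\int_{q_j}^{q_{j+1}}\partial_q\big[\omega(q)B(\mathbf G_j,q)\big]\,dq,\tag{12}$$
where $B(\mathbf G,q)=\sum_iP_i(\mathbf G)(G_i-q)^+-\Theta(\mathbf G,q)$.

*Step 2: reduction to symmetric profiles.* Let
$$s(\mathbf G)=\max_iG_i-\min_iG_i,\qquad \bar B(a,q)=\int_q^{a\vee q}(y-q)\Lambda'(y)\,dy .$$
The functions $B(\mathbf G,q)$ and $\sum_i\bar B(G_i,q)$ are Lipschitz and agree when $s(\mathbf G)=0$. So they differ by at most $Cs(\mathbf G)$.

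The same holds for their derivatives in $q$. Indeed, for $q\notin\{G_1,\dots,G_n\}$,
$$\partial_qB=n\Lambda(q)-\sum_{G_i>q}P_i(\mathbf G)-\sum_{G_i<q}P_i(\mathbf G\vee q\mathbf 1).$$
The term of player $i$ is within $Cs(\mathbf G)$ of $\Lambda(G_i\vee q)$, while $\partial_q\bar B(a,q)=\Lambda(q)-\Lambda(a\vee q)$.

*Step 3: a scalar inequality.* We claim that
$$\partial_q\big[\omega(q)\bar B(a,q)\big]\le-\zeta(a,q)\Lambda'(q).\tag{13}$$
Both sides vanish for $a\le q$. For $a>q$, write $\sigma=(y-q)/(1-q)$. Since $\Lambda'(y)/(1-y)^{n-2}$ is nondecreasing,
$$-\frac{\partial_q[\omega\bar B]}{\omega}=\int_q^a(1+n^2\sigma)\Lambda'(y)\,dy\ \ge\ \Lambda'(q)\int_q^a(1+n^2\sigma)(1-\sigma)^{n-2}\,dy .$$
The function $(1+n^2\sigma)(1-\sigma)^{n-2}$ is log-concave and equals $1$ at $0$. So the set on which it is at least $1$ is an initial interval. Its integral over $[0,1]$ is $(n+1)/(n-1)>1$. Hence its average over every initial interval is at least $1$, which proves (13).

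*Step 4: conclusion.* Let $\tau\ge2m\ln m$. By Lemma 3 and (9),
$$\sum_js(\mathbf G_j)(q_{j+1}-q_j)\le Ch^{1/(5n)},\qquad q_{j+1}-q_j\le Ch^{1/n}.$$
Put $\theta_j=\Lambda(q_{j+1})-\Lambda(q_j)$. Since $\zeta$ is Lipschitz, Steps 1–3 give
$$S_2\le-\sum_{i,j}\zeta_{ij}\theta_j+Ch^{1/(5n)}.$$

Only indices with $b_j<\beta^*(1)$ contribute to $S_1$. For these, $\theta_j\le h/\phi_j\le\theta_{j-1}$, because $(\Lambda\circ Q)'=1/\phi$ below $\beta^*(1)$. Hence $S_1\le\sum_{i,j}\zeta_{ij}\theta_j+n\theta_0$. Now (10) becomes $\dot\Psi\le-h\Psi+Ch^{1/(5n)}$. For $\tau\ge3m\ln m$ it follows that
$$h\Psi\le Ch^{1/(5n)}=C\kappa^{n^2+n+3}.$$

Suppose that $x_{ij}>\phi_j+\kappa$. By Hölder continuity, at least $\kappa^nm/C$ indices $k\ge j$ satisfy $x_{ik}\ge\phi_k+\kappa/2$. Each has $1-q_k\ge\kappa/(2L)$, and so contributes at least $\kappa^{n^2+2}/C$ to $\Psi$. Then $h\Psi\ge\kappa^{n^2+n+2}/C$, a contradiction for small $h$. ∎

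**Theorem 1.** *Consider an all-pay contest with any $n\ge2$, any prizes, and a prior satisfying (A1). Let every player run Algorithm 1 with $\nu=0$, from arbitrary initial strategies. Then almost surely*
$$\limsup_{t\to\infty}\ \max_i\big\|\beta_{\mathbf x_i^t}-\beta^*\big\|_1\le Ch^{\alpha}.$$
*Every solution of (2) satisfies the same bound from time $4m\ln m$ on.*

*Proof.* Fix a player $i$ and let $\tau\ge3m\ln m$. Put $\bar x_j=\min\{\phi_j+\kappa,1\}$, so that $x_{ij}\le\bar x_j$ by Lemma 4. Define
$$Z=\sum_{j=1}^{m-1}(\ln\bar x_j-\ln x_{ij})\le m\ln m,\qquad \chi(y)=\frac{\mathbf 1[y<1]}{y}.$$
The vector $(-\chi(x_{ij}))_j$ is admissible at $\mathbf x_i$. Moreover, $\dot x_{ij}=0$ at almost every time at which $x_{ij}=1$. By Lemma 2,
$$\dot Z\le w_1-w_n-h\sum_j\chi(x_{ij})\le w_1-w_n-h\sum_j\chi(\bar x_j)-hZ .$$
The second inequality holds because $\chi(y)+\ln y$ is nonincreasing on $(0,1]$. Comparing the sum with an integral and substituting $b=\beta^*(v)$ gives
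$$h\sum_j\chi(\bar x_j)\ge\int_0^{1-\kappa}\frac{v}{v+\kappa}\,dH(v)-\frac h\kappa\ge w_1-w_n-C\sqrt\kappa .$$
Thus $\dot Z\le-hZ+C\sqrt\kappa$, and $hZ\le C\sqrt\kappa$ for $\tau\ge4m\ln m$.

The area between two monotone graphs can be computed along either axis. Therefore
$$\|\beta_{\mathbf x_i}-\beta^*\|_1\le h+h\sum_j|x_{ij}-\phi_j|\le h+\kappa+hZ\le Ch^\alpha .$$
Lemma 1 transfers this bound to the iterates. ∎

## 4 Penalized Gradient Ascent in Rank-Based Auctions

We now assume (A1)–(A4) and take $\nu=nL^2$. By (A2) and (4), for $k\ge j$,
$$\frac{d}{dv}\big(\pi_{ik}(v)-\pi_{ij}(v)\big)\ge\frac{W_{ik}-W_{ij}}{L}\ge0.\tag{14}$$
With the penalty, the players synchronize exactly in the limit.

**Lemma 5.** *Every solution of (2) satisfies $\|\mathbf x_i-\mathbf x_k\|_\infty\le m^2e^{-2\nu\tau/m^2}$ for all $i,k$.*

*Proof.* Let $\delta_j=x_{1j}-x_{2j}$, so that $\delta_0=\delta_m=0$. By (3) and (4),
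$$W_{2j}-W_{1j}=J_j(\boldsymbol\delta),\qquad\text{where}\quad J_j(\boldsymbol\delta)=p_j\delta_j+p'_j\delta_{j+1},$$
with state-dependent coefficients $p_j,p'_j\in[0,L]$. Put $\gamma_j=u(x_{2j},b_j)$ and $\gamma'_j=u(x_{2,j+1},b_j)$. Then $0\le\gamma_j\le\gamma'_j\le L$. By (1) and (14), there are $r_j\ge0$ with
$$g_{1j}-g_{2j}=-r_j\delta_j-\gamma'_{j-1}J_{j-1}(\boldsymbol\delta)+\gamma_jJ_j(\boldsymbol\delta)+\nu(\delta_{j+1}-2\delta_j+\delta_{j-1}).$$

Write the right side as $(\mathsf M\boldsymbol\delta)_j$. The matrix $\mathsf M$ has nonnegative off-diagonal entries, because $\nu\ge L^2$. So $\mathbf d=\boldsymbol\delta^+$ satisfies $\mathbf 1[\delta_j>0](\mathsf M\boldsymbol\delta)_j\le(\mathsf M\mathbf d)_j$. We sum over $k\le j<m$, using $\gamma_j\le\gamma'_j$, $J_j(\mathbf d)\ge0$ and $\gamma_{m-1}J_{m-1}(\mathbf d)\le\nu d_{m-1}$. This gives
$$\sum_{j\ge k}\mathbf 1[\delta_j>0]\,(g_{1j}-g_{2j})\le\nu(d_{k-1}-d_k).\tag{15}$$

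Let $T_k=\sum_{j\ge k}d_j$ and
$$N=\max_{1\le k<m}\frac{T_k}{m^2-k^2}\le1 .$$
Suppose that $N>0$ is attained at $k$. The bound $T_j\le N(m^2-j^2)$ also holds for $j=0$ and $j=m$. Hence
$$d_{k-1}-d_k=T_{k-1}-2T_k+T_{k+1}\le-2N,$$
and in particular $\delta_k>\delta_{k-1}$.

Let $\psi_j=\mathbf 1[j\ge k,\ \delta_j>0]$. This sequence increases only where $\delta$ strictly increases, which forces $x_{1j}<x_{1,j+1}$. It decreases only where $\delta$ strictly decreases, which forces $x_{2j}<x_{2,j+1}$. Also, $\psi_j=1$ implies $x_{1j}>b_j$. So $\boldsymbol\psi$ is admissible at $\mathbf x_1$, and $-\boldsymbol\psi$ is admissible at $\mathbf x_2$.

Lemma 2 and (15) give $\dot T_k\le-2\nu N$. Thus $\dot N\le-2\nu N/m^2$. Since $d_j\le m^2N$ and the two players were arbitrary, the lemma follows. ∎

Let $\bar{\mathbf g}(\mathbf y)=\mathbf g_1(\mathbf y,\dots,\mathbf y)$. The coordinate $\bar g_j$ depends only on $y_{j-1},y_j,y_{j+1}$. By (4), its derivatives in $y_{j\pm1}$ are at least $\nu-(n-1)L^2\ge0$.

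**Lemma 6.** *Let $\dot{\mathbf x}\in\bar{\mathbf g}(\mathbf x)+\boldsymbol\xi-\mathcal N(\mathbf x)$ and $\dot{\mathbf y}\in\bar{\mathbf g}(\mathbf y)+\boldsymbol\xi'-\mathcal N(\mathbf y)$, where $\boldsymbol\xi(\tau)\le\boldsymbol\xi'(\tau)$. If $\mathbf x\le\mathbf y$ initially, then $\mathbf x\le\mathbf y$ at all times.*

*Proof.* Let $\mathbf d=(\mathbf x\vee\mathbf y)-\mathbf y$. Both $\mathbf x-\mathbf d=\mathbf x\wedge\mathbf y$ and $\mathbf y+\mathbf d$ lie in $\mathcal K$. If $d_j>0$, then $\bar g_j(\mathbf x)\le\bar g_j(\mathbf x\vee\mathbf y)$. By Lemma 2,
$$\tfrac12\tfrac{d}{d\tau}\|\mathbf d\|_2^2\le\langle\mathbf d,\bar{\mathbf g}(\mathbf x\vee\mathbf y)-\bar{\mathbf g}(\mathbf y)\rangle\le C\|\mathbf d\|_2^2 .$$
Grönwall's inequality gives $\mathbf d=0$. ∎

Call $\mathbf z\in\mathcal K$ *nearly stationary* if $\langle\boldsymbol\psi,\bar{\mathbf g}(\mathbf z)\rangle\ge-2h$ for every $\boldsymbol\psi$ that is admissible at $\mathbf z$ and has $\|\boldsymbol\psi\|_\infty\le1$.

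**Lemma 7.** *If $\mathbf z$ is nearly stationary, then $\|\beta_{\mathbf z}-\beta^*\|_1\le Ch^{1/(8n)}$.*

*Proof.* All players use $\mathbf z$, so we drop the player index. Let $\ell_j=z_{j+1}-z_j$ and $U(v)=\max_k\pi_k(v)$. Let $j(v)$ be the index of the bid $\beta_{\mathbf z}(v)$, and let $k(v)$ attain $U(v)$.

*Step 1: $\mathbf z$ is an approximate equilibrium.* Put $\tilde\pi_j=\pi_j-\nu\ell_j$, so that $\bar g_j(\mathbf z)=\tilde\pi_{j-1}(z_j)-\tilde\pi_j(z_j)$. Let $v>0$, $j=j(v)$ and $b_k<v$. If $k>j$, the indicator of $[j+1,k]$ is admissible. If $k<j$, minus the indicator of $[k+1,j]$ is admissible. In both cases, (14) and near stationarity give
$$\tilde\pi_j(v)\ge\tilde\pi_k(v)-2h.\tag{16}$$

Let $R=\lceil\sqrt m\,\rceil$ and $v>Rh$. Any $R+1$ consecutive indices contain some $k$ with $\ell_k\le1/R$.

- If $v>b_{k(v)}+Rh$, take such a $k$ in $[k(v),k(v)+R]$. Then $\pi_k(v)\ge U(v)-2LRh$.
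- Otherwise $U(v)\le LRh$ by (A3). Take such a $k$ in $[0,R]$. Then $\pi_k(v)\ge-LRh$.

In both cases, (16) yields $\pi_j(v)-\nu\ell_j\ge U(v)-C\sqrt h$.

Taking $v=z_{j+1}$ shows that $\ell_j\le C\sqrt h$. This bound is trivial if $\ell_j=0$ or $z_{j+1}\le Rh$. For $v\le Rh$ we have $U(v)\le LRh$ and $\pi_{j(v)}(v)\ge-LRh$. With (4), all $v$ therefore satisfy
$$\pi_{j(v)}(v)\ge U(v)-C\sqrt h,\qquad |W_{j(v)}-H(v)|\le C\sqrt h.\tag{17}$$

Let $\epsilon=h^{1/4}$. We also have
$$|W_{k(v)}-H(v)|\le C\epsilon.\tag{18}$$
For the upper bound, we may assume that $v+\epsilon\le1$, since $W_{k(v)}\le H(1)$. Let $j'=j(v+\epsilon)$. If $k(v)\le j'$, use (17). Otherwise $\pi_{k(v)}-\pi_{j'}$ is nonnegative at $v$ and at most $C\epsilon^2$ at $v+\epsilon$, so (14) gives $W_{k(v)}\le W_{j'}+C\epsilon$. The lower bound is symmetric.

*Step 2: the utilities are close.* Let $U^*(v)=u(v,\beta^*(v))H(v)-c(\beta^*(v))$ be the equilibrium utility. By (A3), $U$ and $U^*$ are nonnegative and vanish at $0$. They are Lipschitz, and by the envelope theorem, almost everywhere
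$$U'(v)=u_v(v,b_{k(v)})\,W_{k(v)},\qquad U^{*\prime}(v)=u_v(v,\beta^*(v))\,H(v).\tag{19}$$

Suppose that $b_{k(v)}\ge\beta^*(v)$. The bid $b_{k(v)}$ earns weight at least $H(v)$ against $\beta^*$, so (18) gives $U^*(v)\ge U(v)-C\epsilon$.

Suppose instead that $b_{k(v)}\le\beta^*(v)$. The bid $\beta^*(v)$, rounded down to $\{b_0,\dots,b_{m-1}\}$, earns weight at least $W_{k(v)}$ against $\beta_{\mathbf z}$. So $U(v)\ge U^*(v)-C\epsilon$.

Both comparisons take $u$ to be positive at the copied bid. If it is not, the utility on the right side is at most zero and the inequality is trivial.

It follows that wherever $U-U^*>C\epsilon$, we have $b_{k(v)}<\beta^*(v)$. There, (A2), (18) and (19) give $(U-U^*)'\le C\epsilon$. The same holds with $U$ and $U^*$ exchanged. Hence $|U-U^*|\le C\epsilon$ on $[0,1]$.

*Step 3: the bids are close.* Let $s=h^{1/(8n)}$, so that $\epsilon=s^{2n}$, and let $v\in[s,1-s]$. By (5) and (19), $U^*(v)\ge s^n/C$. By (17) and Step 2, $u(v,b)\ge s^n/C$ at both $b=\beta_{\mathbf z}(v)$ and $b=\beta^*(v)$.

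If $\beta_{\mathbf z}(v)\ge\beta^*(v+s)$, then the bid $\beta_{\mathbf z}(v)$ earns weight at least $H(v+s)$ against $\beta^*$. By (5) and (17),
$$U^*(v)\ge U(v)+s^{2n-1}/C-C\epsilon ,$$
which contradicts Step 2 for small $h$. If $\beta^*(v)\ge\beta_{\mathbf z}(v+s)$, rounding $\beta^*(v)$ down gives the same contradiction with $U$ and $U^*$ exchanged.

Therefore $\beta^*(v-s)<\beta_{\mathbf z}(v)<\beta^*(v+s)$ on $[2s,1-s]$. Integrating gives $\|\beta_{\mathbf z}-\beta^*\|_1\le5s$. ∎

**Theorem 2.** *Consider a rank-based auction satisfying (A1)–(A4). Let every player run Algorithm 1 with $\nu=nL^2$, from arbitrary initial strategies. Then almost surely*
$$\limsup_{t\to\infty}\ \max_i\big\|\beta_{\mathbf x_i^t}-\beta^*\big\|_1\le Ch^{1/(8n)}.$$
*Every solution of (2) satisfies the same bound from time $3m^2\ln m$ on.*

*Proof.* By Lemma 5, all players are within $h^3$ of each other after time $\tau_0=2m^2\ln m$. From then on, $\|\mathbf g_i-\bar{\mathbf g}(\mathbf x_i)\|_\infty\le h^2$.

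Let $\overline{\mathbf y}$ solve $\dot{\mathbf y}\in\bar{\mathbf g}(\mathbf y)+h^2\mathbf 1-\mathcal N(\mathbf y)$, starting at time $\tau_0$ from the largest element of $\mathcal K$. Define $\underline{\mathbf y}$ in the same way, with $-h^2\mathbf 1$ and the smallest element. By Lemma 6, $\underline{\mathbf y}\le\mathbf x_i\le\overline{\mathbf y}$ for $\tau\ge\tau_0$.

Applying Lemma 6 to $\overline{\mathbf y}$ and its time shifts shows that $\overline{\mathbf y}$ is nonincreasing. Its total $\ell_1$ movement is thus at most $m$. So its $\ell_1$ speed is at most $h$ on a set of positive measure in $[\tau_0,\tau_0+m^2]$. By Lemma 2, its value $\overline{\mathbf z}$ at almost any such time is nearly stationary. In the same way, $\underline{\mathbf y}$ is nondecreasing and passes through a nearly stationary point $\underline{\mathbf z}$.

For $\tau\ge\tau_0+m^2$ we get $\underline{\mathbf z}\le\mathbf x_i\le\overline{\mathbf z}$, and hence $\beta_{\overline{\mathbf z}}\le\beta_{\mathbf x_i}\le\beta_{\underline{\mathbf z}}$. Lemmas 7 and 1 complete the proof. ∎

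## 5 Conclusion

Independent threshold gradient learners reach the equilibrium of every all-pay contest with a common prior satisfying (A1), up to an error that vanishes with the bid increment. With a quadratic penalty, the same holds for all rank-based auctions satisfying (A1)–(A4).

We have not shown that the penalty can be removed for this whole class. Our synchronization arguments also rely on a common prior and common step sizes. Removing these conditions, and finding the best exponents, remain open.

## A Proof of Lemma 1

Write the update of the whole profile as
$$\mathbf x^{t+1}=\mathbf x^t+\eta_t\big(\mathbf g(\mathbf x^t)+\boldsymbol\xi^t-\mathbf n^t\big).$$
Here $\boldsymbol\xi^t=\hat{\mathbf g}^t-\mathbf g(\mathbf x^t)$ is a bounded martingale difference. The vector $\mathbf n^t$ is normal to $\mathcal K^n$ at $\mathbf x^{t+1}$, and $\|\mathbf n^t\|_2\le\|\hat{\mathbf g}^t\|_2$. Since $\sum\eta_t^2<\infty$, the series $\sum\eta_t\boldsymbol\xi^t$ converges almost surely. We work on this event.

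Interpolate the iterates linearly, giving step $t$ the duration $\eta_t$. The resulting path is Lipschitz. Let $\mathbf x^{t_k}\to\mathbf x^\infty$, and consider the pieces of the path of duration $T$ that end at the rounds $t_k$.

Along a subsequence, these pieces converge uniformly to a path $\mathbf x(\cdot)$ with $\mathbf x(T)=\mathbf x^\infty$. Along a further subsequence, the piecewise constant normal terms converge weakly in $L^2$ to some $\mathbf n(\cdot)$. The accumulated noise tends to zero and $\mathbf g$ is continuous, so $\dot{\mathbf x}=\mathbf g(\mathbf x)-\mathbf n$.

The normality inequalities pass to the limit: $\int_I\langle\mathbf n,\mathbf z-\mathbf x\rangle\,d\tau\le0$ for every interval $I$ and every $\mathbf z\in\mathcal K^n$. Taking $\mathbf z$ to be each vertex of $\mathcal K^n$ shows that $\mathbf n(\tau)$ is normal at $\mathbf x(\tau)$ for almost every $\tau$. So $\mathbf x(\cdot)$ solves (2), and $\mathbf x^\infty\in\mathcal B$. ∎

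The same argument, with no noise and a constant step size tending to zero, gives the existence of the solutions used in Theorem 2.
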